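# Optimal Risk Factors for Mixtures of Experts with Locally Private Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we determine how far the guarantees for mixtures of experts with an $\epsilon$-locally differentially private gate can be improved. Existing bounds hold however complex the gate is, but they multiply the empirical risk by $e^{2\epsilon}$. We characterize the smallest factor that any learning algorithm can achieve, for general losses and for both flat and hierarchical mixtures. For flat mixtures, it is $(1+e^\epsilon)/2$ in classification and $\cosh^2(\epsilon/2)$ for the squared loss, and no nondegenerate loss allows less than $\cosh(\epsilon/2)$. With $L$ levels of gates, we compute it exactly for classification and all power losses $|u-y|^q$, $q\ge1$. It is then at most $\exp(L\epsilon^2/8+\epsilon\sqrt L/2)$, whereas existing bounds give $e^{2\epsilon L}$. The optimum is attained by replacing the trained gate with a rule that sees only the outputs of the experts. In flat classification, this rule is explicit, and its complexity term is independent of $\epsilon$ and optimal up to a constant.

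## 1 Introduction

Mixtures of experts (Jacobs et al., 1991) and their hierarchical versions (Jordan and Jacobs, 1994) use gating networks to decide which of several predictors should handle an input. Most of their statistical guarantees pay for the complexity of these networks. The payment may be a Rademacher complexity (Azran and Meir, 2004), a Natarajan dimension (Zhao et al., 2024), or the mutual information between the sample and all learned parameters (Khalesi and Deylam Salehi, 2026). Recent oracle inequalities likewise work with parametric classes of gates (Ghosh et al., 2026; He et al., 2026).

Akretche, LeBlanc and Marchand (2024) found a way around this cost. They require the gate to satisfy $\epsilon$-local differential privacy (LDP) and assume nothing else about it. In exchange, their bounds multiply the empirical risk by $e^{2\epsilon}$. Empirical risk minimization is thus only guaranteed to come within a factor $e^{2\epsilon}$ of the best mixture, however large the sample. They note that the bounds can become loose for this reason, and that their theory does not say how to choose $\epsilon$.

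In this work, we ask how much of this factor is unavoidable when both the analysis and the learning algorithm may be changed. The answer is a constant $\kappa$: the largest factor by which the Bayes risk can fall when private gates are shown the *label*. We prove a risk bound with factor $\kappa$, and a lower bound showing that no algorithm does better. We then find the sharp range of $\kappa$ over all losses and compute it for the usual ones. Our upper bounds concern a predictor built from the trained mixture by replacing its gate. Our lower bounds concern all predictors.

Ratios of Bayes risks were studied as a security metric by Chatzikokolakis et al. (2020), who obtained the constant $2/(1+e^\epsilon)$ for one private channel and the 0-1 loss. The corresponding constant for the squared loss can be deduced from the contraction coefficient of Asoodeh and Zhang (2022). To our knowledge, the identification of these ratios with optimal learning guarantees is new, as are the formula for power losses and the lower bound valid for all losses. Our use of duality to find an optimal factor is in the spirit of Bousquet et al. (2019), who treat density estimation.

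## 2 Preliminaries

Let $\mathcal X$ be the instance space. The label space $\mathcal Y$ and the output space $\mathcal Y'$ are compact metric spaces, possibly finite, and the loss $\ell:\mathcal Y'\times\mathcal Y\to[0,1]$ is continuous. The sample $S$ consists of $m$ independent draws $(x_k,y_k)$ from a distribution $\mathcal D$. A predictor $f$ may output a distribution on $\mathcal Y'$, in which case $\ell(f(x),y)$ is the expected loss. Its risk is $R(f)=\mathbb E_{\mathcal D}\,\ell(f(x),y)$. We make the usual measurability assumptions on suprema.

Our main examples are the following:

- *Classification.* Here $2\le|\mathcal Y|<\infty$, $\mathcal Y'$ is the probability simplex on $\mathcal Y$, and $\ell(u,y)=1-u_y$. This includes the 0-1 loss, Gibbs classifiers, and the probit loss.
- *Power losses.* Here $\mathcal Y=\mathcal Y'=[0,1]$ and $\ell(u,y)=|u-y|^q$, with $q\ge1$.

### 2.1 Mixtures of experts

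Fix $n\ge2$ and $L\ge1$, and consider the complete $n$-ary tree of depth $L$, with leaves $I=[n]^L$. Each leaf $i$ holds an expert $h_i$ from a class $\mathcal H$ of functions $\mathcal X\to\mathcal Y'$. Each internal node $v$ holds a gate $\mathbf g_v$, which sends $x$ to the child $vj$ with probability $g_{v,j}(x)$. Let $g_i(x)$ be the probability of reaching leaf $i$. The loss of the mixture is

$$G(x,y)=\sum_{i\in I}g_i(x)\,\ell(h_i(x),y).$$

Its risk $R(\mathbf g,\mathbf h)$ and empirical risk $R_S(\mathbf g,\mathbf h)$ are the averages of $G$ over $\mathcal D$ and $S$. The *flat* case $L=1$ is the one-out-of-$n$ mechanism of Akretche et al. (2024).

### 2.2 Local Differential Privacy

Throughout, $\epsilon>0$, $t=e^\epsilon$, and $\tau=\tanh(\epsilon/2)=(t-1)/(t+1)$.

**Definition 2.1.** A tree of gates $\mathbf g$ satisfies $\epsilon$-LDP if $g_{v,j}(x)\le t\,g_{v,j}(x')$ for all $v,j,x,x'$. A *label gate* $\mathbf w$ is an $\epsilon$-LDP tree of gates whose input is a label $y\in\mathcal Y$ instead of an instance.

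For a finitely supported nonnegative measure $\mu$ on $\mathcal Y$, the Bayes risks without and with a label gate are

$$B(\mu)=\min_{u\in\mathcal Y'}\sum_y\mu(y)\ell(u,y)\qquad\text{and}\qquad B(\mu\mid\mathbf w)=\sum_{i\in I}B(\mu w_i),$$

where $(\mu w_i)(y)=\mu(y)w_i(y)$. The function $B$ is monotone and positively homogeneous. We always assume that the loss is *nondegenerate*: $\min_u\ell(u,y)=0$ for every $y$, and $B(\mu)>0$ for some $\mu$.

**Definition 2.2.** The factor $\kappa=\kappa(\ell,\epsilon,n,L)$ is the smallest number such that $B(\mu)\le\kappa B(\mu\mid\mathbf w)$ for all $\mu$ and all label gates $\mathbf w$.

Since all our results are expressed through $\kappa$, we first give its range.

**Theorem 2.3.** *For every nondegenerate loss,*

$$\cosh^L(\epsilon/2)\ \le\ \kappa\ \le\ \Big(\frac{1+(n-1)e^\epsilon}{n}\Big)^L.$$

*Some loss attains the upper bound, and the power losses approach the lower bound as $q\to\infty$.*

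*Proof.* The lower bound comes from iterating Definition 2.2, and the upper bound from the mass that the gates assign independently of their input. The details are in Appendix A. ∎

## 3 Optimal bounds for mixtures of experts

Given an $\epsilon$-LDP tree $\mathbf g$, we keep only the numbers $a_{v,j}=\inf_xg_{v,j}(x)$. Let $A_v=\sum_ja_{v,j}$ and

$$K_v=\Big\{p\in\mathbb R^n:\ a_{v,j}\le p_j\le t\,a_{v,j}\text{ for all }j,\ \ \sum_jp_j=1\Big\}.$$

Then $\mathbf g_v(x)\in K_v$ for all $x$, so $1/t\le A_v\le1$. Moreover, every gate with values in $K_v$ satisfies $\epsilon$-LDP.

Given outputs $\mathbf u=(u_i)_{i\in I}$ and a label $y$, define

$$c_i=\ell(u_i,y)\ \text{ at the leaves},\qquad c_v=\min_{p\in K_v}\sum_jp_jc_{vj}\ \text{ at internal nodes}.$$

Write $c_{\mathbf a}(\mathbf u,y)$ for the value at the root. By induction on the tree,

$$c_{\mathbf a}(\mathbf h(x),y)\le G(x,y).\tag{1}$$

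The minimizing gates depend on $y$. The next lemma shows that a single prediction competes with all of them.

**Lemma 3.1.** *For every $\mathbf a$ as above and every $\mathbf u$, there is a distribution $\nu_{\mathbf a}(\mathbf u)$ on $\mathcal Y'$, depending measurably on $\mathbf u$, such that*

$$\ell(\nu_{\mathbf a}(\mathbf u),y)\le\kappa\,c_{\mathbf a}(\mathbf u,y)\quad\text{for all }y\in\mathcal Y.$$

*Proof.* Let $\mathbf w_v(y)\in K_v$ attain the minimum defining $c_v$. Then $\mathbf w$ is a label gate, and $\sum_iw_i(y)\ell(u_i,y)=c_{\mathbf a}(\mathbf u,y)$. For every distribution $\mu$ on a finite set $F\subseteq\mathcal Y$, it follows that

$$\min_\nu\sum_y\mu(y)\ell(\nu,y)=B(\mu)\le\kappa\sum_iB(\mu w_i)\le\kappa\sum_y\mu(y)\,c_{\mathbf a}(\mathbf u,y).$$

The distributions on $\mathcal Y'$ form a weakly compact convex set. By the minimax theorem, some $\nu$ satisfies the desired inequality for all $y\in F$. Each of these constraints is closed, so compactness gives a $\nu$ that works for all $y\in\mathcal Y$. Finally, the set of valid pairs $(\mathbf u,\nu)$ is compact, and the Kuratowski–Ryll-Nardzewski theorem provides a Borel selection. ∎

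We define the predictor $f_{\mathbf g,\mathbf h}(x)=\nu_{\mathbf a}(\mathbf h(x))$. When $L=1$, we drop the index $v$. If in addition $A\ge1/\kappa$, we take the particular $\nu$ that outputs $u_i$ with probability $a_i/A$. This choice is valid because $\sum_ia_i\ell(u_i,y)\le c_{\mathbf a}(\mathbf u,y)$.

To bound the risk of this predictor, we recall the Rademacher complexity of a class $\mathcal F$,

$$\mathcal R(\mathcal F)=\mathbb E_{S}\,\mathbb E_{\boldsymbol\sigma}\sup_{F\in\mathcal F}\frac1m\sum_{k=1}^m\sigma_kF(x_k,y_k),$$

where the $\sigma_k$ are independent uniform signs.

**Theorem 3.2** (Mohri et al., 2018, Theorem 3.3 and its proof). *For a class $\mathcal F$ of $[0,1]$-valued functions, the quantity $\sup_{F\in\mathcal F}\big(\mathbb E_{\mathcal D}F-\frac1m\sum_kF(x_k,y_k)\big)$ has expectation at most $2\mathcal R(\mathcal F)$. With probability at least $1-\delta$, it is at most $2\mathcal R(\mathcal F)+\sqrt{\ln(1/\delta)/(2m)}$.*

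We also write $\mathcal R^\flat=\int_0^1\mathcal R(\mathcal L_s)\,ds$, where $\mathcal L_s=\{\mathbf 1[\ell(h(x),y)>s]:h\in\mathcal H\}$. This equals $\mathcal R(\ell\circ\mathcal H)$ when the losses are $\{0,1\}$-valued. It is $O(\sqrt{d/m})$ when $\ell\circ\mathcal H$ has pseudo-dimension $d$.

**Theorem 3.3.** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\epsilon$-LDP $\mathbf g$ and all $\mathbf h\in\mathcal H^I$,*

$$R(f_{\mathbf g,\mathbf h})\le\kappa\,R_S(\mathbf g,\mathbf h)+2\Gamma+\sqrt{\frac{\ln(1/\delta)}{2m}},$$

*where we may take*

$$\Gamma=\begin{cases}e^{\epsilon}\,(\mathcal R^\flat+m^{-1/2})&\text{if }L=1,\\ e^{\epsilon L}\,\mathcal R(\ell\circ\mathcal H)&\text{if }n=2,\\ (2ne^{2\epsilon})^L\,\mathcal R(\ell\circ\mathcal H)&\text{in general.}\end{cases}$$

*Proof.* Lemma A.1 gives a class $\mathcal F$ of $[0,1]$-valued functions with $\mathcal R(\mathcal F)\le\Gamma$. For each $(\mathbf g,\mathbf h)$, it contains a function lying between $\ell(f_{\mathbf g,\mathbf h}(x),y)$ and $\kappa G(x,y)$. Apply Theorem 3.2 to this class. ∎

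In particular, suppose we minimize $R_S(\mathbf g,\mathbf h)$ to within $1/m$ and output $f_{\mathbf g,\mathbf h}$. The expected risk is then at most $\kappa\inf_{\mathbf g,\mathbf h}R(\mathbf g,\mathbf h)+2\Gamma+\kappa/m$.

We now show that the factor cannot be lowered. A *learning algorithm* is any map, possibly randomized, from $S$ to a predictor $f_S$. It may know $\epsilon$ and the experts, and it need not output a mixture.

**Theorem 3.4.** *Suppose that $\mathcal X$ is infinite, and let $0\le C<\kappa$. There are constant experts $\mathbf h$ and a number $\eta>0$ with the following property. For every $m$ and every learning algorithm, there are a distribution $\mathcal D$ and an $\epsilon$-LDP $\mathbf g$ such that*

$$\mathbb E\,R(f_S)\ge C\,R(\mathbf g,\mathbf h)+\eta.$$

*Proof.* We use the standard no-free-lunch argument. Choose a probability measure $\mu$ and a label gate $\mathbf w$ such that $2\eta:=B(\mu)-C\,B(\mu\mid\mathbf w)>0$. Let $h_i$ be a constant output attaining $B(\mu w_i)$.

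Pick $N=\lceil m/\eta\rceil$ instances and give them independent labels $y_x\sim\mu$. Let $\mathcal D$ be uniform on the pairs $(x,y_x)$. Set $\mathbf g_v(x)=\mathbf w_v(y_x)$ on these instances, and route every other instance like the first one. Then $\mathbf g$ satisfies $\epsilon$-LDP, and the average of $R(\mathbf g,\mathbf h)$ over the labels is $B(\mu\mid\mathbf w)$.

A test instance is absent from $S$ with probability at least $1-\eta$. On that event, its label has law $\mu$ independently of $f_S$. The average of $\mathbb E\,R(f_S)$ over the labels is therefore at least $(1-\eta)B(\mu)\ge B(\mu)-\eta$. The claimed inequality holds on average, and hence for some labeling. ∎

Theorem 3.4 also excludes any risk bound with a factor $C<\kappa$ and a remainder vanishing uniformly in $\mathcal D$. This is so whether the bound certifies $(\mathbf g,\mathbf h)$ or a predictor derived from it. Indeed, applying such a bound to an empirical risk minimizer, with $\delta<\eta$, would contradict the theorem. It remains to compute $\kappa$.

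**Theorem 3.5.** *Let $Z$ be a sum of $L$ independent uniform signs. For the power loss with $q>1$, and with $r=1/(q-1)$,*

$$\kappa=\frac{\cosh^L(\epsilon/2)}{\mathbb E\big[\cosh(r\epsilon Z/2)^{-1/r}\big]}.$$

*For $q=1$, and for classification with any number of labels,*

$$\kappa=\frac{\cosh^L(\epsilon/2)}{\mathbb E\big[e^{-\epsilon|Z|/2}\big]}.$$

*Proof.* The proof reduces the problem to two labels and to randomized response. It is given in Appendix A. ∎

These values do not depend on $n$. Some special cases are worth recording:

- For flat classification, $\kappa=(1+e^\epsilon)/2$.
- For flat mixtures with the squared loss, $\kappa=\cosh^2(\epsilon/2)=1+\epsilon^2/4+O(\epsilon^4)$ as $\epsilon\to0$. An arbitrarily complex gate then has no first-order cost.
- For every loss in Theorem 3.5, $\kappa\le\exp(L\epsilon^2/8+\epsilon\sqrt L/2)$. This follows from $\cosh z\le\min(e^{|z|},e^{z^2/2})$, Jensen's inequality, and $\mathbb E|Z|\le\sqrt L$.

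### 3.1 Comparison with other bounds

For a common class of experts, Theorem 4.4 of Akretche et al. (2024) reads

$$R(\mathbf g,\mathbf h)\le e^{2\epsilon}R_S(\mathbf g,\mathbf h)+2e^\epsilon\mathcal R(\ell\circ\mathcal H)+e^\epsilon\sqrt{2\ln(2n/\delta)/m}.$$

A tree is a flat mixture whose gate satisfies $L\epsilon$-LDP, so their bound applies to it with $L\epsilon$ in place of $\epsilon$. For binary trees, Theorem 3.3 has exactly the same Rademacher term and a smaller confidence term, and it replaces $e^{2\epsilon L}$ by $\kappa$.

For example, take $\epsilon=L^{-1/2}$. Their factor is $e^{2\sqrt L}$, while the optimal factor for classification and power losses is below $e^{5/8}<2$ at every depth. No argument that ignores the form of the loss could give this. By Theorem 2.3, some losses require a factor of at least $e^{\sqrt L/2}$ in the same regime.

## 4 Explicit bounds for classification and regression

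For the two most common losses, we can replace the minimax argument by a formula. Let $\pi$ be the distribution on leaves obtained by routing with the input-independent probabilities $\pi_{v,j}=a_{v,j}/A_v$, and put

$$\bar h(x)=\sum_i\pi_ih_i(x).$$

In classification, we also use the sharpened vote $h^\sharp(x)_y=(2\bar h(x)_y-\theta)_+$, where $\theta=\theta(x)>0$ makes the coordinates sum to one. This is the sparsemax of $2\bar h(x)$ (Martins and Astudillo, 2016). Clipped votes also arise from a different minimax problem in Balsubramani and Freund (2015). Let $\phi(p)=\min\{1,(2p-\frac12)_+\}$.

**Lemma 4.1.** *Let $\mathbf g$ satisfy $\epsilon$-LDP, fix $(x,y)$, and write $G=G(x,y)$. For the squared loss, $(\bar h(x)-y)^2\le\cosh^{2L}(\epsilon/2)\,G$. In classification, with $p=\ell(\bar h(x),y)$,*

$$\ell(h^\sharp(x),y)\le\phi(p)\le2\cosh^{2L}(\epsilon/2)\,G.$$

*If moreover $L=1$, then $(1-\tau)p+\tau\phi(p)\le\frac{1+t}2\,G$.*

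*Proof.* We omit children with $a_{v,j}=0$, which are never reached. At each node, $g_{v,j}(x)=\pi_{v,j}\omega_j/\mathbb E\omega$ for some $\omega_j\in[1,t]$, where $\mathbb E$ averages over $j\sim\pi_v$. Since $\omega_j+t/\omega_j\le1+t$, the AM–GM inequality gives Kantorovich's bound

$$\sum_j\frac{\pi_{v,j}^2}{g_{v,j}(x)}=\mathbb E[\omega]\,\mathbb E[1/\omega]\le\frac{(1+t)^2}{4t}=\cosh^2(\epsilon/2).$$

By induction, $\sum_i\pi_i^2/g_i(x)\le\cosh^{2L}(\epsilon/2)$. The Cauchy–Schwarz inequality now gives, for all real numbers $z_i$,

$$\Big(\sum_i\pi_iz_i\Big)^2\le\cosh^{2L}(\epsilon/2)\sum_ig_i(x)z_i^2.$$

Taking $z_i=h_i(x)-y$ proves the claim for the squared loss. In classification, take $z_i=\ell(h_i(x),y)$ and use $z_i^2\le z_i$ and $\phi(p)\le2p^2$ to obtain the bound on $\phi(p)$.

Next, if $h^\sharp(x)$ has at least two positive coordinates, then $\theta\le\frac12$. If it has only one, say $y^*$, then every other label $y'$ satisfies $2\bar h_{y'}\le\theta=2\bar h_{y^*}-1\le1-2\bar h_{y'}$, so $\bar h_{y'}\le\frac14$. In both cases $h^\sharp_y\ge\phi(\bar h_y)=1-\phi(p)$, as required.

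Finally, let $L=1$ and $\kappa=(1+t)/2$. We have $G\ge p/\mathbb E\omega$ and $1-G\le t(1-p)/\mathbb E\omega$. Thus $t(1-p)G\ge p(1-G)$, that is,

$$\kappa G\ge\psi(p):=\frac{\kappa p}{p+t(1-p)}.\tag{2}$$

The function $\psi$ is convex on $[0,1]$. It satisfies $\psi(0)=0$, $\psi'(0)=\kappa/t\ge1-\tau$, $\psi(\frac12)=\frac12$ and $\psi'(\frac12)=1+\tau$. Its tangents at $0$ and $\frac12$ therefore give

$$\psi(p)\ge\max\{(1-\tau)p,\ (1+\tau)p-\tau/2\}\ge(1-\tau)p+\tau\phi(p).\qquad∎$$

**Theorem 4.2.** *Let $\delta\in(0,1)$ and $\Delta=\sqrt{\ln(2/\delta)/(2m)}$. With probability at least $1-\delta$, the following hold for all $\epsilon>0$, all $\epsilon$-LDP $\mathbf g$, and all $\mathbf h\in\mathcal H^I$.*

*(a) In flat classification,*
$$R\big((1-\tau)\bar h+\tau h^\sharp\big)\le\tfrac{1+e^\epsilon}2R_S(\mathbf g,\mathbf h)+4\mathcal R(\ell\circ\mathcal H)+\Delta.$$

*(b) In classification at any depth,*
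$$R(h^\sharp)\le2\cosh^{2L}(\epsilon/2)\,R_S(\mathbf g,\mathbf h)+4\mathcal R(\ell\circ\mathcal H)+\Delta.$$

*(c) For the squared loss at any depth,*
$$R(\bar h)\le\cosh^{2L}(\epsilon/2)\,R_S(\mathbf g,\mathbf h)+4\mathcal R(\mathcal H)+\Delta.$$

*Proof.* In classification, the function $p$ belongs to the convex hull $\mathcal P$ of $\ell\circ\mathcal H$. Since $\phi$ is 2-Lipschitz, both $\mathcal P$ and $\phi\circ\mathcal P$ have complexity at most $2\mathcal R(\ell\circ\mathcal H)$. Apply Theorem 3.2 to each class with $\delta/2$, and then use Lemma 4.1. For the squared loss, contraction bounds the complexity of the losses of the averages $\bar h$ by $2\mathcal R(\mathcal H)$, and we conclude in the same way. None of these classes depends on $\epsilon$. ∎

The factor in (a) is optimal, and so is the factor in (c) when $L=1$. We note three further consequences.

First, when the experts output labels, the predictor $f$ in (a) is itself an $\epsilon$-LDP one-out-of-$n$ mixture of the same experts. For $\pi_i>0$, its gate is $\tilde g_i(x)=\pi_if(x)_{h_i(x)}/\bar h(x)_{h_i(x)}$. This lies between $(1-\tau)\pi_i$ and $(1+\tau)\pi_i$, whose ratio is $e^\epsilon$.

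Second, the guarantee in (a) can be obtained without choosing $\epsilon$ or training a gate. Minimize the empirical mean over $\mathcal P\cup(\phi\circ\mathcal P)$, and output the corresponding $\bar h$ or $h^\sharp$. A minimum is at most a convex combination, so this one predictor satisfies the bound in (a) for all $\epsilon,\mathbf g,\mathbf h$ at once, up to optimization error.

Third, Theorem 2.2 of Akretche et al. (2024) obtains $\epsilon$-LDP from a softmax with logits in $[-\epsilon/4,\epsilon/4]$ and arbitrary biases. Lemma 4.1 only uses the representation $g_{v,j}\propto\pi_{v,j}\omega_j$. Taking $\pi_v$ to be the softmax of the biases, we may therefore replace $\epsilon$ by $\epsilon/2$ in Theorem 4.2 for these gates. The flat factors remain optimal, because every positive $\epsilon/2$-LDP gate has this form.

### 4.1 The need for the complexity term

Since (a) already allows a factor greater than one, we might hope for a remainder of order $1/m$. With $n$ fixed experts, the proof of (a) gives an expected remainder of at most $4\mathcal R(\ell\circ\mathcal H)\le\sqrt{8\ln n/m}$. For large $n$, this is optimal up to a universal constant, at every $\epsilon$.

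**Theorem 4.3.** *Consider flat binary classification with $\mathcal X=\{-1,1\}^n$ and $h_i(x)=x_i$. Let $\kappa=(1+e^\epsilon)/2$, and suppose that $(2^{13}\kappa^2m)^6\le n\le e^m$. For every learning algorithm, there are a distribution $\mathcal D$ and an $\epsilon$-LDP gate $\mathbf g$ such that*

$$\mathbb E\,R(f_S)\ge\kappa\,R(\mathbf g,\mathbf h)+\frac16\sqrt{\frac{\ln n}m}.$$

*Proof.* We hide a set of experts that are slightly better than chance. A gate can exploit their majority vote, but the sample is too small to locate them. The calculation is in Appendix A. ∎

## 5 Examples and results

Table 1 evaluates our formulas at the values of $\epsilon$ used in the experiments of Akretche et al. (2024), and for one hierarchy. The last column is a lower bound for every nondegenerate loss and every algorithm.

**Table 1.** Factor multiplying the empirical risk, for arbitrary $\epsilon$-LDP gates.

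| $\epsilon$ | $L$ | Previous bound $e^{2\epsilon L}$ | Optimal, classification | Optimal, squared loss | $\cosh^L(\epsilon/2)$ |
|---|---|---|---|---|---|
| 0.5 | 1 | 2.72 | 1.32 | 1.06 | 1.03 |
| 2 | 1 | 54.6 | 4.19 | 2.38 | 1.54 |
| 4 | 1 | 2981 | 27.8 | 14.2 | 3.76 |
| 5 | 1 | 22026 | 74.7 | 37.6 | 6.13 |
| 10 | 1 | $4.85\times10^8$ | 11014 | 5507 | 74.2 |
| 0.5 | 9 | 8103 | 2.26 | 1.62 | 1.32 |

In flat classification, the extremal example has random labels and the two constant experts $\pm1$. A gate that knows the labeling has risk $1/(1+e^\epsilon)$, while every algorithm has average risk close to $1/2$. Akretche et al. (2024, Section 4.1) use the same two experts to show that their bound can be vacuous. By Theorem 4.2, no other experts force a larger factor.

## 6 Conclusion

In this work, we determined the optimal factor in guarantees that control the gates of a mixture of experts through LDP alone. It is exponential in $\epsilon$ for every nondegenerate loss. For the usual losses, however, it is well below $e^{2\epsilon}$, and in a hierarchy it stays bounded as long as $L\epsilon^2$ does. It is attained by predictors that see the input only through the experts. Improving on it therefore requires further assumptions on the gate, the experts, or the data.

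The complexity term is less completely understood. We proved it optimal for flat classification with many experts. When $n\ge3$ and $L\ge2$, our bound with the exact factor has a complexity term proportional to the number of leaves. Theorem 4.2 removes this dependence for classification and the squared loss, with a factor of at most $2\kappa^2$. Whether the exact factor is compatible with such a complexity term remains open.

## A Proofs and auxiliary results

For a string $s\in\{-1,1\}^l$, let

$$P_\pm(s)=\frac{\exp(\pm\frac\epsilon2\sum_js_j)}{(2\cosh(\epsilon/2))^l}.$$

These are the two laws of $l$ independent randomized responses. Using two children at each node, a label gate can realize $P_+$ on some labels and $P_-$ on the others, with $l=L$.

*Proof of Theorem 2.3.* For the upper bound, let $\mathbf w$ be a label gate and put $a_{v,j}=\inf_yw_{v,j}(y)$. For all $j$ and $y$, we have $1\le w_{v,j}(y)+t(A_v-a_{v,j})$. Taking the infimum over $y$ and summing over $j$ gives $A_v\ge n/(1+(n-1)t)$. Let $\alpha_i$ be the product of the $a_{v,j}$ along the path to $i$. Since $w_i\ge\alpha_i$,

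$$B(\mu\mid\mathbf w)\ge\sum_i\alpha_iB(\mu)\ge\Big(\frac n{1+(n-1)t}\Big)^LB(\mu).$$

To attain this bound, take $\mathcal Y=\mathcal Y'=[n]^L$, $\ell(u,y)=\mathbf 1[u=y]$, and $\mu$ uniform, so that $B(\mu)=n^{-L}$. At the $l$-th step, let $\mathbf w$ choose child $y_l$ with probability $1/(1+(n-1)t)$, and each other child with $t$ times this probability. Predicting $i$ at leaf $i$ shows that $B(\mu\mid\mathbf w)\le(1+(n-1)t)^{-L}$.

For the lower bound, let $F\subseteq\mathcal Y$ be an inclusion-minimal finite set whose counting measure $\mathbf 1_F$ has $B(\mathbf 1_F)>0$. By nondegeneracy, $F$ exists and contains two distinct labels $y_+$ and $y_-$. By minimality, for each $y\in F$ some output has zero loss on $F\setminus\{y\}$. Hence $B(\mu)\le\min\{\mu(y_+),\mu(y_-)\}$ for every $\mu$ supported on $F$.

Let $\mathbf w$ realize $P_+$ on $y_+$ and $P_-$ on all other labels. Applying Definition 2.2 successively $k$ times yields

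$$0<B(\mathbf 1_F)\le\kappa^k\sum_{s\in\{-1,1\}^{kL}}\min\{P_+(s),P_-(s)\}\le\kappa^k\cosh(\epsilon/2)^{-kL}.$$

Letting $k\to\infty$ proves that $\kappa\ge\cosh^L(\epsilon/2)$. The claim about $q\to\infty$ follows from Theorem 3.5, since $\cosh(rz)^{-1/r}\to1$ as $r\to0$. ∎

**Lemma A.1.** *In each case of Theorem 3.3, there is a class $\mathcal F$ of $[0,1]$-valued functions with $\mathcal R(\mathcal F)\le\Gamma$ and the following property. For every $\epsilon$-LDP $\mathbf g$ and every $\mathbf h$, some $F\in\mathcal F$ satisfies $\ell(f_{\mathbf g,\mathbf h}(x),y)\le F(x,y)\le\kappa G(x,y)$ for all $(x,y)$.*

*Proof.* We use standard properties of $\mathcal R$. It is additive over sums of classes, and it is unchanged by negation and by convex hulls. Composition with a $\lambda$-Lipschitz function multiplies it by at most $\lambda$. Since $2\max(z,z')=z+z'+|z-z'|$, it is also subadditive over pointwise maxima.

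The minimum defining $c_v$ is attained greedily. Start from $p=\mathbf a_v$, and raise the coordinates towards $ta_{v,j}$ one at a time, in increasing order of $c_{vj}$, until they sum to one.

*The case $L=1$.* Let $J_s=\{i:\ell(h_i(x),y)>s\}$. Every $p\in K$ satisfies $p(J_s)\ge\max\{a(J_s),\,1-t(A-a(J_s))\}$, and the greedy $p$ gives equality for all $s$. Therefore

$$c_{\mathbf a}(\mathbf h(x),y)=\int_0^1\max\{a(J_s),\ 1-tA+t\,a(J_s)\}\,ds.\tag{3}$$

Let $\mathcal F$ consist of the functions

$$\min\Big\{1,\ \int_0^1\Big[b(J_s)+\big((t-1)b(J_s)-\theta\big)_+\Big]ds\Big\},$$

where $\mathbf h\in\mathcal H^n$, $\theta\in[0,t-1]$, and $b$ is a nonnegative vector of total mass at most one.

If $A<1/\kappa$, take $b=\kappa\mathbf a$ and $\theta=\kappa(tA-1)$. By (3), this gives $\min\{1,\kappa c_{\mathbf a}\}$. If $A\ge1/\kappa$, take $b=\mathbf a/A$ and $\theta=t-1$. This gives the loss of $f_{\mathbf g,\mathbf h}$ itself. In both cases, Lemma 3.1 and (1) give the required inequalities.

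The function $b(J_s)$ lies in the convex hull of $\mathcal L_s\cup\{0\}$. Adding the zero function raises the complexity by at most $1/(2\sqrt m)$, since this bounds the expected negative part of the Rademacher average of any one function in $\mathcal L_s$. The constants $\theta$ have complexity at most $(t-1)/(2\sqrt m)$. Thus

$$\mathcal R(\mathcal F)\le t\Big(\mathcal R^\flat+\frac1{2\sqrt m}\Big)+\frac{t-1}{2\sqrt m}\le\Gamma.$$

In the remaining cases, let $\mathcal C_l$ be the class of all functions $(x,y)\mapsto c_v$ at height $l$, so that $\mathcal C_0=\ell\circ\mathcal H$. We take $\mathcal F=\{\min(1,\kappa c):c\in\mathcal C_L\}$. Lemma 3.1 and (1) again give the required inequalities, and $\mathcal R(\mathcal F)\le\kappa\mathcal R(\mathcal C_L)$.

*The case $n=2$.* The first coordinate of $p\in K_v$ ranges over an interval $[\alpha-\rho,\alpha+\rho]$, so

$$c_v=\alpha c_{v1}+(1-\alpha)c_{v2}-\rho\,|c_{v1}-c_{v2}|.$$

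Adding $\alpha+\rho\le t(\alpha-\rho)$ and $1-\alpha+\rho\le t(1-\alpha-\rho)$ gives $\rho\le\tau/2$. The class $|\mathcal C_l-\mathcal C_l|$ contains zero, so the last term lies in $-\tau/2$ times its convex hull. Hence $\mathcal R(\mathcal C_{l+1})\le(1+\tau)\mathcal R(\mathcal C_l)$. We conclude using $\kappa\le((1+t)/2)^L$ and $(1+\tau)(1+t)/2=t$.

*The general case.* For $p\in K_v$ and any $k$,

$$\sum_jp_jc_{vj}=c_{vk}+\sum_jp_j(c_{vj}-c_{vk})\ge\Big[(1-A_v)c_{vk}+\sum_ja_{v,j}c_{vj}\Big]-(t-1)\sum_ja_{v,j}(c_{vk}-c_{vj})_+.$$

Equality holds for the greedy $p$ and the index $k$ at which the procedure stops. Thus $c_v$ is the maximum over $k\in[n]$ of the right-hand side. The bracket lies in the convex hull of $\mathcal C_l$, and the last sum lies in that of $(\mathcal C_l-\mathcal C_l)_+$. It follows that $\mathcal R(\mathcal C_{l+1})\le n(2t-1)\mathcal R(\mathcal C_l)$. We conclude using $\kappa\le t^L$. ∎

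The proof of Theorem 3.5 uses two known results.

**Lemma A.2** (Kairouz et al., 2015). *For a label gate $\mathbf w$ and labels $y,y'$, there is a Markov kernel $T$ from $\{-1,1\}^L$ to $I$ such that $w_i(y)=\sum_sP_+(s)T(i\mid s)$ and $w_i(y')=\sum_sP_-(s)T(i\mid s)$.*

*Proof.* By LDP, $T_v^+=(t\mathbf w_v(y)-\mathbf w_v(y'))/(t-1)$ and $T_v^-=(t\mathbf w_v(y')-\mathbf w_v(y))/(t-1)$ are distributions. They satisfy $\mathbf w_v(y)=(tT_v^++T_v^-)/(1+t)$ and $\mathbf w_v(y')=(T_v^++tT_v^-)/(1+t)$. At the $l$-th step, route from the current node $v$ according to $T_v^{s_l}$. ∎

**Theorem A.3** (Chatzikokolakis et al., 2020, Theorems 1 and 2). *In classification, for every prior $\mu$ and every channel $\mathbf w$ from $\mathcal Y$ to a finite set,*

$$B(\mu\mid\mathbf w)\ge\Big(1-\max_{y,y'}\mathrm{TV}\big(\mathbf w(y),\mathbf w(y')\big)\Big)B(\mu).$$

*Proof of Theorem 3.5.* On $\{-1,1\}^L$, let $M=\big((P_+^{-r}+P_-^{-r})/2\big)^{-1/r}$ if $q>1$. For $q=1$ and for classification, let $M=\min(P_+,P_-)$. Put $V=\sum_sM(s)$. Substituting the formula for $P_\pm$ shows that the theorem amounts to $\kappa=1/V$.

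For the lower bound, take the labels $0$ and $1$, or any two labels in classification. A measure giving them masses $\alpha,\beta>0$ has Bayes risk $(\alpha^{-r}+\beta^{-r})^{-1/r}$ if $q>1$, and $\min(\alpha,\beta)$ otherwise. Let $\mu$ give both labels mass one, and let $\mathbf w$ realize $P_+$ and $P_-$ on them. Then $B(\mu\mid\mathbf w)=VB(\mu)$, so $\kappa\ge1/V$.

For the upper bound in classification, Lemma A.2 gives $\mathrm{TV}(\mathbf w(y),\mathbf w(y'))\le\mathrm{TV}(P_+,P_-)=1-V$. Theorem A.3 then applies.

For power losses, we prove a two-point inequality in the style of Brown and Low (1996). Fix $\mu$ and $\mathbf w$, let $u_i$ attain $B(\mu w_i)$, and put $c(y)=\sum_iw_i(y)|u_i-y|^q$. For labels $y,y'$, with $T$ as in Lemma A.2,

$$V|y-y'|\le\sum_{s,i}M(s)T(i\mid s)\,|u_i-y|+\sum_{s,i}M(s)T(i\mid s)\,|u_i-y'|.$$

Suppose that $q>1$, so that its conjugate exponent is $1+r$. Hölder's inequality under the measure $P_+(s)T(i\mid s)$ bounds the first sum by

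$$\Big(\sum_sM^{1+r}P_+^{-r}\Big)^{1-1/q}c(y)^{1/q}.$$

The second sum has the same bound with $P_-$ and $y'$. The two quantities $\sum_sM^{1+r}P_\pm^{-r}$ are equal, by the symmetry $s\mapsto-s$. Their average is $V$, by the definition of $M$. Therefore

$$|y-y'|\le(c(y)/V)^{1/q}+(c(y')/V)^{1/q}.$$

For $q=1$, this follows directly from $M\le P_\pm$.

Consider the closed intervals with center $y$ and radius $(c(y)/V)^{1/q}$, for $y$ in the support of $\mu$. They intersect pairwise, so they have a common point. Its projection $u$ on $[0,1]$ satisfies $|u-y|^q\le c(y)/V$ for all such $y$. Summing against $\mu$ gives $B(\mu)\le B(\mu\mid\mathbf w)/V$. ∎

*Proof of Theorem 4.3.* Let $\gamma=\sqrt{\ln n/(2m)}$, $k=\lceil256\kappa^2m\rceil$, and $N=\lfloor n/k\rfloor$. The hypotheses give

$$m^{-1/2}\le\gamma<1,\qquad n\ge(16k)^6,\qquad N\ge n/(2k).$$

Take $k$ disjoint blocks of $N$ indices. Form $J$ by choosing one index uniformly from each block, independently. Under $\mathcal D_J$, the label $y$ is a uniform sign and $x=y\xi$. The signs $\xi_i$ are independent of each other and of $y$, with mean $\gamma$ for $i\in J$ and mean zero otherwise.

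*A good gate.* Let $p_0=(1-\gamma)/2$ and $A=1/(p_0+t(1-p_0))$. Define $K$ from $a_i=A/k$ on $J$ and $a_i=0$ elsewhere. It is nonempty because $1/t\le A\le1$. Let $\hat y(x)$ be the majority vote of $(x_i)_{i\in J}$, with ties broken arbitrarily. Choose $\mathbf g(x)\in K$ to maximize the mass on experts that predict $\hat y(x)$. This gate satisfies $\epsilon$-LDP.

Let $p$ be the fraction of experts in $J$ that err, so that $\mathbb Ep=p_0$. If $p<\frac12$, then $\hat y=y$, and by (3) the loss is $\max\{Ap,\,1-tA(1-p)\}$. Both expressions equal $Ap_0$ at $p_0$, and their slopes are at most $tA\le2$. The variance bound and Hoeffding's inequality give

$$R(\mathbf g,\mathbf h)\le Ap_0+2\,\mathbb E|p-p_0|+\mathbb P(p\ge\tfrac12)\le Ap_0+k^{-1/2}+e^{-k\gamma^2/2}.$$

The last term is at most $n^{-64}\le k^{-1/2}$. Also, $\kappa Ap_0=\psi(p_0)\le p_0$, since the convex function $\psi$ of (2) fixes $0$ and $\frac12$. Hence, for every $J$,

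$$\kappa R(\mathbf g,\mathbf h)\le\frac{1-\gamma}2+\frac{2\kappa}{\sqrt k}\le\frac12-\frac{3\gamma}8.\tag{4}$$

*An arbitrary algorithm.* Let $\xi^{(1)},\dots,\xi^{(m)}$ be the values of $\xi$ in the sample, and put $\Lambda_i=\prod_{j=1}^m(1+\gamma\xi_i^{(j)})$. Given $S$, the hidden indices remain independent. Within a block, index $i$ has posterior probability $\rho_i=\Lambda_i/\sum_{i'}\Lambda_{i'}$.

Let $Q$ be the conditional law of $\xi$ on a test example, and let $U$ be the uniform law. Then

$$\frac{dQ}{dU}=\prod_{\text{blocks}}\Big(1+\gamma\sum_{i\in\text{block}}\rho_i\xi_i\Big).$$

Under $U$, the instance is independent of the label, so every predictor has risk $\frac12$. The conditional expected risk of the algorithm is thus at least $\frac12-\mathrm{TV}(Q,U)$. Bounding the KL divergence by the $\chi^2$ divergence in each block gives $\mathrm{KL}(Q\Vert U)\le\gamma^2\sum_{\text{blocks}}\|\rho\|_2^2$.

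Averaged over $J$, the training data of one block have density $\|\Lambda\|_1/N$ with respect to the uniform law. Consequently,

$$\mathbb E\|\rho\|_2^2=\mathbb E_U\frac{\|\Lambda\|_2^2}{N\|\Lambda\|_1}\le\frac{\mathbb E_U\|\Lambda\|_2}N\le\sqrt{\frac{(1+\gamma^2)^m}N}\le\sqrt{\frac{2k}{\sqrt n}}.$$

By Pinsker's and Jensen's inequalities, $\mathbb E\,\mathrm{TV}(Q,U)\le\gamma k^{3/4}n^{-1/8}\le\gamma/8$. Some $J$ therefore has $\mathbb E\,R(f_S)\ge\frac12-\gamma/8$. Together with (4), this gives

$$\mathbb E\,R(f_S)-\kappa R(\mathbf g,\mathbf h)\ge\frac\gamma4\ge\frac16\sqrt{\frac{\ln n}m}.\qquad∎$$
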